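# Sharp Regularity of Optimal Transport Maps to PDE-Induced Measures on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport map from a uniform measure to the normalized solution of a Dirichlet problem is known to be Hölder continuous, with an unspecified exponent depending on the dimension, the equation and the domains. This paper shows that the best exponent is always exactly $1/2$. More generally, let the source and target domains be arbitrary bounded convex sets in $\mathbb R^d$, and let the target density be a positive Lipschitz multiple of $\operatorname{dist}(\cdot,\partial Y)^b$ with $0<b\le2$. We prove that the map belongs to $C^\gamma$ if and only if $\gamma\le1/(1+b)$, and to $W^{1,p}$ if and only if $p<1+1/b$. No boundary regularity is assumed. The proof rests on an entropy monotonicity formula for the heat flow of the Hessian metric. As a consequence, ReLU networks approximate the transport map of a Dirichlet problem in $L^2$ at the same rate as a Lipschitz map.

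## 1. Introduction

One-step generative models represent a distribution as the pushforward of a simple reference measure by a single network. In scientific computing the distribution is often a normalized PDE solution, and methods such as DeepParticle [17] fit the network by minimizing a Wasserstein distance. The size of the network needed is governed by the regularity of a map transporting the reference measure to the target.

Lin, Wang, Xin and Zhang [12] studied this question for linear elliptic and parabolic equations on convex domains. They showed that the targets are doubling, and deduced from [9] that the optimal map is $\beta$-Hölder for some $\beta>0$. This gives an approximation error of order $(WL)^{-2\beta/d}$ for networks of width $W$ and depth $L$. Their $\beta$ depends on the dimension, the doubling constants and the geometry, so the actual rate is left undetermined.

Finding the best exponent is a boundary regularity problem for the Monge–Ampère equation. For densities bounded above and below on arbitrary convex domains, Caffarelli [2] obtained a small exponent. Every exponent below $1$ was then reached by Savin and Yu [15] for uniform densities in the plane, by Collins and Tong [7] for Dini densities in all dimensions, and by Chen, Li and Wang [5] for continuous densities. The endpoint exponent $1$ fails in general [6, 7].

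These theorems exclude solutions with zero boundary values. For densities vanishing like a power of the boundary distance, Jhaveri and Savin [9] found the optimal regularity in the plane when both domains are $C^{1,1}$ and uniformly convex. They also classified the solutions between half-spaces. Homogeneous degenerate densities on cones are treated in [7]. We know of no earlier sharp result for degenerate densities on general convex domains. Nonsmooth domains matter here, since a common reference measure is uniform on a cube.

This paper determines the exact Hölder and Sobolev regularity on arbitrary convex domains, in every dimension, for vanishing orders $0<b\le2$. The range contains Dirichlet solutions ($b=1$) and ground-state densities ($b=2$). The exponents are those of the one-dimensional map $x\mapsto x^{1/(1+b)}$, whatever corners or flat faces the domains have. In contrast with the nondegenerate case, the endpoint Hölder exponent is attained.

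The proof equips the source with the metric $D^2\varphi$, where $\varphi$ is the Brenier potential, and runs the Neumann heat flow from a point. The curvature term in Bochner's formula controls how fast both $D^2\varphi$ and the target density change along this flow. Keeping both contributions gives a monotone quantity that detects a single direction, and hence the diameter of a section of the potential.

Several ingredients come from earlier work. The Hessian metric is Calabi's [3], and its Bakry–Émery tensor was computed by Kolesnikov [11]. Klartag and Kolesnikov [10] used this geometry to control the logarithms of the eigenvalues of $D^2\varphi$. Our functional modifies the entropy of Perelman [14] and Ni [13]. The identities for Bregman divergences in Lemma 4.3 also underlie the different monotonicity formula of [7]. The auxiliary weight in Lemma 4.4 follows an idea used for Kato-type curvature bounds [4, 19].

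Section 2 introduces the setting, Section 3 states the results, and Section 4 proves them. Section 5 gives an explicit example, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Transport-learning formulation

Let $\mu=f\,dx$ and $\nu=g\,dy$ be probability measures on open sets $X,Y\subset\mathbb R^d$. Let $T=D\varphi$ be the optimal map for the quadratic cost, and let $\varphi^*$ be the Legendre transform of $\varphi$. We write $\delta_X,\delta_Y$ for the distances to $\partial X,\partial Y$.

**Assumption 2.1.** There are $b>0$ and $\Lambda\ge1$ such that:

1. $X,Y\subset B_\Lambda(0)$ are convex, and each contains a ball of radius $1/\Lambda$.
2. $g=Qw^b$, where $w:Y\to(0,\Lambda]$ is concave and $\Lambda$-Lipschitz.
3. $\log f$ and $\log Q$ are $\Lambda$-Lipschitz and bounded in absolute value by $\Lambda$.

The main example is $w=\delta_Y$. Throughout, $c$ and $C$ denote positive constants depending only on $d,b,\Lambda$.

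Let $\hat\mu_N,\hat\nu_N$ be the empirical measures of $N$ i.i.d. samples from $\mu,\nu$. For a hypothesis class $\mathcal H$ and a trained map $\hat T_N\in\mathcal H$, the optimization error is
$$\varepsilon_{\mathrm{opt},N}=W_2\big((\hat T_N)_\#\hat\mu_N,\hat\nu_N\big)-\inf_{S\in\mathcal H}W_2(S_\#\hat\mu_N,\hat\nu_N).$$
Since $T_\#\mu=\nu$, the population excess risk is $W_2((\hat T_N)_\#\mu,\nu)$.

### 2.2. Bounded-domain elliptic and parabolic settings

Let $Y$ be a bounded convex $C^{2,\alpha}$ domain. We call $u\in C^2(\overline Y)$ a *Dirichlet profile* if $u>0$ in $Y$, while $u=0$ and $\partial_nu<0$ on $\partial Y$.

Let $\mathcal L$ be uniformly elliptic, with Hölder coefficients and nonnegative zeroth-order term. By Schauder theory, the strong maximum principle and Hopf's lemma, the following are Dirichlet profiles (see [12, §2.2 and §4.1] for the first two):

- the solution of $\mathcal Lu=F$ with $u|_{\partial Y}=0$, for Hölder $F\ge0$, $F\not\equiv0$;
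- the terminal value of a solution of $\partial_tu+\mathcal Lu=F$ with nonnegative, nontrivial, compatible Schauder data, provided it vanishes on $\partial Y$;
- the principal Dirichlet eigenfunction of $\mathcal L$.

**Proposition 2.2 (Lipschitz boundary quotient).** *If $u$ is a Dirichlet profile, then $u/\delta_Y$ is Lipschitz and bounded below by a positive constant.*

*Proof.* In a collar of $\partial Y$, the nearest-point projection $\pi$ and the outer normal $n=n(\pi(y))$ are Lipschitz functions of $y$, and
$$\frac{u(y)}{\delta_Y(y)}=-\int_0^1Du\big(\pi(y)-s\delta_Y(y)n\big)\cdot n\,ds .$$
The right side is Lipschitz and is positive on $\partial Y$. Away from $\partial Y$ the claim is clear. ∎

### 2.3. Sections and doubling measures

Both measures in Assumption 2.1 are doubling in the sense of [9]. Indeed, let $E$ be a bounded convex set with barycenter $y_0\in\overline Y$. The map $y\mapsto(y+y_0)/2$ sends $E\cap Y$ into $\frac12E\cap Y$, and $w((y+y_0)/2)\ge w(y)/2$. Hence $\nu(E)\le C\nu(\frac12E)$, and likewise for $\mu$. By [9, Theorem 1.1], $T$ extends to a homeomorphism $\overline X\to\overline Y$.

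We identify $x\in\overline X$ with $y=T(x)$, so a function of either variable is also a function of the other. For $p\in\overline X$ define
$$U_p=\varphi(x)-\varphi(p)-T(p)\cdot(x-p),\qquad V_p=\varphi^*(y)-\varphi^*(T(p))-p\cdot(y-T(p)).$$
These functions are nonnegative and satisfy
$$U_q(p)=V_p(q),\qquad U_p(q)+V_p(q)=(q-p)\cdot(T(q)-T(p)).\tag{2.1}$$
Set
$$\Sigma_p(t)=\{y\in\overline Y:V_p\le t\},\qquad \bar w_p(t)=\max_{\Sigma_p(t)}w .$$
Because $V_p$ is convex in $y$ and $w$ is concave, $\bar w_p$ is concave and nondecreasing.

**Proposition 2.3 (Jhaveri–Savin).** *Under Assumption 2.1 there is $\sigma=\sigma(d,b,\Lambda)\in(0,1]$ such that, for all $p,q\in\overline X$ and $t>0$,*
$$|q-p|+|T(q)-T(p)|\le CV_p(q)^\sigma,\tag{2.2}$$
$$|\Sigma_p(t)|\;|T^{-1}(\Sigma_p(t))|\le Ct^d.\tag{2.3}$$

Estimate (2.2) is the last display in the proof of [9, Theorem 1.1], applied to both potentials. Estimate (2.3) follows from [9, Corollaries 3.5 and 3.7].

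## 3. Main Results

### 3.1. Regularity of the transport map

**Theorem 3.1 (Hölder estimate on arbitrary convex domains).** *Under Assumption 2.1 with $0<b\le2$,*
$$|T(x)-T(x')|\le C|x-x'|^{1/(1+b)}\qquad\text{for all }x,x'\in\overline X .$$
*For $2<b<8$, the same estimate holds with exponent $(\sqrt8-\sqrt b)/(\sqrt8+\sqrt b)$.*

When $w$ is the boundary distance we also obtain a pointwise gradient bound. The resulting exponents are optimal for every pair of domains.

**Theorem 3.2 (Gradient bound and optimality).** *Suppose that Assumption 2.1 holds with $w=\delta_Y$ and $0<b\le2$. Then $T\in C^1(X)$ and*
$$|DT(x)|\le C\,\delta_Y(T(x))^{-b},\qquad \mu(|DT|>\lambda)\le C\lambda^{-1-1/b}\quad(\lambda>0).\tag{3.1}$$
*Moreover, for $\gamma\in(0,1]$ and $p\ge1$,*
$$T\in C^\gamma(\overline X)\iff\gamma\le\frac1{1+b},\qquad T\in W^{1,p}(X)\iff p<1+\frac1b .$$

Proposition 2.2 turns this into a statement about PDE-induced targets.

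**Corollary 3.3 (PDE-induced measures).** *Let $\mu$ be uniform on any bounded open convex set $X\subset\mathbb R^d$.*

1. *If $\nu$ is a normalized Dirichlet profile, then $T\in C^{1/2}(\overline X)$ and $T\in W^{1,p}(X)$ for all $p<2$. It belongs to no better Hölder class, and not to $W^{1,2}(X)$.*
2. *If $\nu$ is the normalized product of two Dirichlet profiles, for instance a squared ground state, the same holds with $1/3$ and $3/2$ in place of $1/2$ and $2$.*

### 3.2. Excess risk upper bound

The Sobolev estimate replaces the approximation term $(WL)^{-2\beta/d}$ of [12, Theorem 3.2] by its value at $\beta=1$, although $T$ is never Lipschitz.

**Corollary 3.4 (Excess risk).** *In the setting of Corollary 3.3(1), for all sufficiently large $W,L$ there is a ReLU network $S_{W,L}$ of width $dW$ and depth $L$ with $\|T-S_{W,L}\|_{L^2(\mu)}\le C(WL)^{-2/d}$. If $\mathcal H$ contains $S_{W,L}$ and consists of $L_{\mathcal H}$-Lipschitz maps, then*
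$$\mathbb E\,W_2\big((\hat T_N)_\#\mu,\nu\big)\le L_{\mathcal H}\,\mathbb EW_2(\mu,\hat\mu_N)+3\,\mathbb EW_2(\nu,\hat\nu_N)+C(WL)^{-2/d}+\mathbb E\,\varepsilon_{\mathrm{opt},N}.$$

## 4. Proof of Main Results

Both theorems follow from a bound on the diameter of sections.

**Proposition 4.1 (Diameter of sections).** *Under Assumption 2.1, let $p,q\in X$ be distinct, and put $\tau=V_p(q)$ and $\zeta=T(q)-T(p)$. If $0<b\le2$, then*
$$|\zeta|^{2+b}\le C\tau\qquad\text{and}\qquad|\zeta|^4\le C\tau\,\bar w_p(\tau)^{2-b}.\tag{4.1}$$
*If $2<b<8$, then $|\zeta|^2\le C\tau^{1-\sqrt{b/8}}$.*

**Reduction to smooth data.** Exhaust $X$ and $Y$ by smooth uniformly convex domains $X_j\Subset X$ and $Y_j\Subset Y$. On these, mollify $\log f$, $\log Q$ and $w$, and renormalize the densities. For large $j$, Assumption 2.1 holds with $2\Lambda$, and $w_j>0$ on $\overline{Y_j}$. By the theorems of Caffarelli [2, part II] and Urbas [16], the optimal maps $T_j:\overline{X_j}\to\overline{Y_j}$ are smooth diffeomorphisms.

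By (2.1) and (2.2), the $T_j$ are uniformly Hölder. Uniqueness of the Brenier map then gives $\sup_{X_j}|T_j-T|\to0$, and the normalized potentials converge in the same way. Consequently $\tau_j\to\tau$, $\zeta_j\to\zeta$ and $\limsup_j\bar w_{j,p}(\tau_j)\le\bar w_p(\tau)$. It therefore suffices to prove Proposition 4.1 for such smooth data, which we assume until its proof is complete.

### 4.1. The Hessian metric

Give $\overline X$ the metric $H=D^2\varphi$. The symbols $\nabla$, $\operatorname{Hess}$, $\Delta$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and the outer unit normal $n$ now refer to this metric. Norms of bilinear forms are Hilbert–Schmidt norms. Euclidean derivatives are written $D_x,D_y$.

A vector with $x$-components $Z$ has $y$-components $HZ$. The gradient $\nabla a$ has $x$-components $D_ya$ and $y$-components $D_xa$. Since $\det H=f/g$,
$$d\mu=\sqrt{fg}\;d\mathrm{vol}=e^hw^{b/2}\,d\mathrm{vol},\qquad h=\tfrac12\log(fQ).$$
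The weighted Laplacian is
$$\Delta_\mu a=\Delta a+\big\langle\nabla h+\tfrac b2\nabla\log w,\nabla a\big\rangle=f^{-1}\operatorname{div}_x(fD_ya)=g^{-1}\operatorname{div}_y(gD_xa).\tag{4.2}$$
Put $\Theta=\operatorname{tr}H+\operatorname{tr}H^{-1}$. The Lipschitz hypotheses give
$$\|\nabla\log f\|^2+\|\nabla\log Q\|^2\le C\Theta .\tag{4.3}$$
Let $K=D^3\varphi$, and write $K(Z)=K(Z,\cdot,\cdot)$. Let $\operatorname{Ric}_\mu=\operatorname{Ric}-\operatorname{Hess}\log\sqrt{fg}$ be the Bakry–Émery tensor.

**Lemma 4.2 (Curvature).** *The second fundamental form $\mathrm{II}$ of $\partial X$ is nonnegative, and*
$$\operatorname{Ric}_\mu(Z,Z)\ge\tfrac14\|K(Z)\|^2+\tfrac b2(Z\log w)^2-\operatorname{Hess}h(Z,Z)-\tfrac14K\big(Z,Z,\nabla\log(f/Q)\big).$$

*Proof.* The Christoffel symbols of the first kind are $\frac12K$ in the $x$-coordinates and $-\frac12K$ in the $y$-coordinates. Thus
$$\operatorname{Hess}a(Z,Z)=D_x^2a(Z,Z)-\tfrac12K(Z,Z,\nabla a)=D_y^2a(HZ,HZ)+\tfrac12K(Z,Z,\nabla a).\tag{4.4}$$
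Take convex defining functions $a_1(x)$ of $X$ and $a_2(y)$ of $Y$, scaled so that $\nabla a_1=\nabla a_2=n$ at a given boundary point. For tangent $Z$ we have $\mathrm{II}(Z,Z)=\operatorname{Hess}a_i(Z,Z)$ for $i=1,2$. Averaging the two expressions cancels $K$:
$$\mathrm{II}(Z,Z)=\tfrac12D_x^2a_1(Z,Z)+\tfrac12D_y^2a_2(HZ,HZ)\ge0 .$$

The Ricci tensor of a Hessian metric is [3, 11]
$$\operatorname{Ric}(Z,Z)=\tfrac14\|K(Z)\|^2-\tfrac14K(Z,Z,\nabla\log\det H).$$
Substitute $\log\det H=\log(f/Q)-b\log w$, and apply the second form of (4.4) to $\log w$. The terms $K(Z,Z,\nabla\log w)$ cancel in $\operatorname{Ric}_\mu$. Finally, concavity of $w$ gives $-D_y^2\log w(HZ,HZ)\ge(Z\log w)^2$. ∎

### 4.2. Estimates along the heat flow

Fix $p\in\overline X$. Let $\rho_t$ be the Neumann heat kernel of $\Delta_\mu$ with pole $p$, as a density with respect to $\mu$. It is smooth and positive for $t>0$. Write
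$$E_t[a]=\int a\rho_t\,d\mu,\qquad\eta=\log\rho_t,\qquad Z=\nabla\eta .$$
The field $Z$ is tangent to $\partial X$. For smooth $a$ independent of $t$,
$$\frac d{dt}E_t[a]=-E_t[Za]=E_t[\Delta_\mu a]-\int_{\partial X}\rho_t\,\partial_na,\tag{4.5}$$
where the last integral is taken against the weighted surface measure.

**Lemma 4.3 (Moment bounds).** *For $q\in\overline X$ and $0<t\le1$,*
$$\Delta_\mu U_q\le C,\qquad\partial_nU_q\ge0,\qquad E_t[U_q]\le U_q(p)+Ct,$$
*and the same holds for $V_q$. Moreover,*
$$\int_0^tE_s[\Theta]\,ds\le Ct^\sigma.\tag{4.6}$$

*Proof.* Concavity gives $(y-y')\cdot Dw(y)\le w(y)$. Therefore
$$(y-y')\cdot D_y\log g\le C\quad(y'\in\overline Y),\qquad(x-x')\cdot D_x\log f\le C\quad(x'\in\overline X).\tag{4.7}$$
The field $\nabla U_q$ has $y$-components $y-T(q)$. Convexity of $Y$ gives $\partial_nU_q\ge0$, and (4.2) and (4.7) give $\Delta_\mu U_q\le C$. The field $\nabla V_q$ has $x$-components $x-q$, and the same argument applies. Integrating (4.5) bounds the moments.

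Let $x_c,y_c$ be the centers of the balls in Assumption 2.1, and set
$$F=\tfrac12|y|^2-\Lambda^2\big(\varphi^*(y)-x_c\cdot y\big),\qquad F^*=\tfrac12|x|^2-\Lambda^2\big(\varphi(x)-y_c\cdot x\big).$$
The $x$-components of $\nabla F$ are $\Lambda^2(x'-x)$, where $x'=x_c+\Lambda^{-2}y\in\overline X$. Hence $\partial_nF\le0$, and $\Delta_\mu F\ge\operatorname{tr}H-C$ by (4.2) and (4.7). Symmetrically, $\partial_nF^*\le0$ and $\Delta_\mu F^*\ge\operatorname{tr}H^{-1}-C$.

The function $F$ is $C$-Lipschitz in $y$, and $F^*$ is $C$-Lipschitz in $x$. Thus (4.5), (2.2) and Jensen's inequality yield
$$\int_0^tE_s[\Theta]\,ds\le Ct+CE_t\big[|x-p|+|y-T(p)|\big]\le Ct+C(E_t[V_p])^\sigma\le Ct^\sigma.\qquad∎$$

Define the Fisher information $I(t)=E_t[\|Z\|^2]$, and
$$\mathcal G(t)=E_t\Big[\|\operatorname{Hess}\eta\|^2+\tfrac14\|K(Z)\|^2+\tfrac b2(Z\log w)^2\Big].$$
If $f$ and $Q$ are constant, Bochner's formula and Lemma 4.2 give $-I'\ge2\mathcal G$. The next lemma shows that Lipschitz factors add only an integrable error.

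**Lemma 4.4 (Dissipation).** *There are $\tau_0=\tau_0(d,b,\Lambda)\in(0,1]$ and a function $R\ge0$ such that, on $(0,\tau_0]$,*
$$tI(t)\le C,\qquad-I'\ge2\mathcal G-R,\qquad\int_0^{\tau_0}tR(t)\,dt\le C .$$

*Proof.* **Step 1: a weighted Bochner inequality.** Let $\omega$ be smooth and independent of $t$, with $1\le\omega\le2$ and $\partial_n\omega=0$. Put
$$I_\omega=E_t[\omega\|Z\|^2],\qquad\mathcal E=E_t[\Theta\|Z\|^2],\qquad\mathcal D=E_t[\|\nabla\omega\|^2\|Z\|^2].$$
Bochner's formula gives
$$(\partial_t-\Delta_\mu)(\rho_t\|Z\|^2)=-2\rho_t\big(\|\operatorname{Hess}\eta\|^2+\operatorname{Ric}_\mu(Z,Z)\big).$$
On the boundary, $\partial_n(\rho_t\|Z\|^2)=-2\rho_t\,\mathrm{II}(Z,Z)\le0$. Integrate against $\omega\,d\mu$, and use Lemma 4.2 and (4.3):
$$-I_\omega'\ge2\mathcal G-C\sqrt{\mathcal E\mathcal G}-2E_t[\omega\operatorname{Hess}h(Z,Z)]-E_t[\|Z\|^2\Delta_\mu\omega].$$

Since $Z$ is tangent, the following integrations by parts have no boundary terms:
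$$E_t[\|Z\|^4]=-E_t\big[\|Z\|^2\Delta_\mu\eta+2\operatorname{Hess}\eta(Z,Z)\big],$$
$$E_t[\omega\operatorname{Hess}h(Z,Z)]=-E_t\big[(Zh)\big(\omega\Delta_\mu\eta+\omega\|Z\|^2+Z\omega\big)+\omega\operatorname{Hess}\eta(Z,\nabla h)\big].$$
By (4.2) and (4.3), $E_t[(\Delta_\mu\eta)^2]\le C(\mathcal G+\mathcal E)$. The first identity and Cauchy–Schwarz then give
$$I_\omega^2\le4E_t[\|Z\|^4]\le C(\mathcal G+\mathcal E).\tag{4.8}$$
Applying Cauchy–Schwarz to the second identity, we arrive at
$$-I_\omega'\ge2\mathcal G-C\sqrt{\mathcal E(\mathcal G+\mathcal E+\mathcal D)}-E_t[\|Z\|^2\Delta_\mu\omega].\tag{4.9}$$
The choice $\omega=1$ gives $-I'\ge2\mathcal G-R$ with $R=C\sqrt{\mathcal E(\mathcal G+\mathcal E)}$.

**Step 2: choice of the weight.** For $0<r\le1$, let $\chi$ solve $\chi/r-\Delta_\mu\chi=\Theta$ with $\partial_n\chi=0$. Then $\chi=\int_0^\infty e^{-s/r}e^{s\Delta_\mu}\Theta\,ds$. Split this integral into intervals of length $r$. Since (4.6) holds for every pole, the semigroup property gives $0\le\chi\le C_1r^\sigma$.

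Set $A=(C_1r^\sigma)^{-1}$ and $\omega=1+\log(1+A\chi)$. This weight is admissible, and
$$\Delta_\mu\omega+\|\nabla\omega\|^2=\frac{A\Delta_\mu\chi}{1+A\chi}\le\frac1r-\frac A2\Theta .$$
By Young's inequality, the square-root term in (4.9) is at most $\mathcal G+\mathcal D+C_2\mathcal E$. Choose $\tau_0$ so that $A\ge4\max(C_2,1)$ whenever $r\le\tau_0$. For such $r$,
$$-I_\omega'\ge\mathcal G+\tfrac A4\mathcal E-I_\omega/r.\tag{4.10}$$

We have $I_\omega>0$ because $\rho_t$ is not constant. By (4.8) and (4.10), $(e^{t/r}/I_\omega)'\ge c$. Hence $I\le I_\omega\le C/t$ on $(0,r]$. Integrating (4.10) now gives
$$\int_{r/2}^r(\mathcal G+A\mathcal E)\,dt\le\frac Cr,\qquad\text{so}\qquad\int_{r/2}^rtR\,dt\le CA^{-1/2}\le Cr^{\sigma/2}.$$
Summing over $r=2^{-j}\tau_0$ completes the proof. ∎

### 4.3. The monotonicity formula

Fix $\zeta\in\mathbb R^d\setminus\{0\}$ and let $\ell=\zeta\cdot x$, so that $\|\nabla\ell\|^2=\zeta\cdot H^{-1}\zeta$. Define
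$$\mathcal S(t)=-E_t[\log(\rho_tg)],\qquad k(t)=E_t[\log\|\nabla\ell\|],\qquad m(t)=E_t[\log w].$$
Here $\mathcal S$ is the differential entropy of $y$ under $\rho_t\mu$. For parameters $z,\theta\in[0,1]$, put
$$J_\theta(t)=\mathcal S(t)+2z\,k(t)+b\theta\,m(t)-\tfrac12\big(d+z^2+\tfrac b2\theta^2\big)\log t .$$

**Theorem 4.5 (Directional entropy monotonicity).** *For $0<t\le t'\le\tau_0$, we have $J_\theta(t')\le J_\theta(t)+C$.*

*Proof.* Let $S=-E_t[\log(\rho_t\sqrt{fg})]$ be the entropy relative to the Riemannian volume. Then $|S-\mathcal S-\frac b2m|\le C$. The derivative of $-E_t[\eta]$ is $I$, and $E_t[\Delta_\mu\eta]=-I$. Hence (4.2) and (4.5) give
$$I=S'+(E_t[h])'+\tfrac b2m',\qquad E_t[\Delta\eta]=-S'.\tag{4.11}$$
Differentiating $\zeta\cdot H^{-1}\zeta$ in the direction $Z$ gives
$$\big|Z\log\|\nabla\ell\|\big|=\frac{|K(Z,\nabla\ell,\nabla\ell)|}{2\|\nabla\ell\|^2}\le\tfrac12\|K(Z)\|.$$
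Also $\|\operatorname{Hess}\eta\|^2\ge(\Delta\eta)^2/d$. Apply Cauchy–Schwarz to each of the three terms of $\mathcal G$, using (4.5) and (4.11):
$$2\mathcal G\ge\tfrac2d(S')^2+2(k')^2+b(m')^2 .$$
Bound the squares below by their tangent lines at $S'=\frac d{2t}$, $k'=\frac z{2t}$ and $m'=\frac\theta{2t}$. With $\kappa=\frac12(d+z^2+\frac b2\theta^2)$, Lemma 4.4 yields
$$-tI'\ge2S'+2zk'+b\theta m'-\kappa/t-tR .$$
Combined with the first identity in (4.11), this becomes
$$\frac d{dt}\Big(tI-E_t[h]+S+2zk+b\big(\theta-\tfrac12\big)m-\kappa\log t\Big)\le tR .$$
The expression in parentheses differs from $J_\theta$ by at most $C$, and $\int_0^{\tau_0}tR\,dt\le C$. ∎

We next estimate the terms of $J_\theta$ at a small time and at a time of order one.

**Lemma 4.6 (Endpoint bounds).** *Let $q\in\overline X\setminus\{p\}$, $\zeta=T(q)-T(p)$ and $\tau=V_p(q)\le1$.*

1. *For $t\le1$, $\ m(t)\le\log\bar w_p(t)+C$.*
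2. *For $t\le1$, $\ \mathcal S(t)\le\frac d2\log t-\frac b2\log\bar w_p(t)+C$.*
3. *For some $t\in[\tau/2,\tau]$, $\ k(t)\le\frac12\log\tau+C$.*
4. *For some $t_*\in[\tau_0/2,\tau_0]$, $\ J_\theta(t_*)\ge2z\log|\zeta|-C$.*

*Proof.* (1) Concavity of $\bar w_p$ gives $w\le(1+V_p/t)\,\bar w_p(t)$. Now use $E_t[V_p]\le Ct$.

(2) Write $\Sigma=\Sigma_p(t)$. Convexity gives $|\Sigma_p(jt)|\le j^d|\Sigma|$ for $j\ge1$. By the Gibbs variational inequality,
$$\mathcal S(t)\le\frac{E_t[V_p]}t+\log\int_Ye^{-V_p/t}\,dy\le C+\log|\Sigma| .$$
Contract $\Sigma$ by the factor $\frac12$ towards a point where $w$ attains its maximum on $\Sigma$. On the resulting subset $w\ge\bar w_p(t)/2$. Together with (2.3), this gives
$$c\,\bar w_p(t)^b|\Sigma|\le\nu(\Sigma)=\mu(T^{-1}(\Sigma))\le Ct^d/|\Sigma| ,$$
which proves (2).

(3) Let $U\in\{U_p,U_q\}$ and $a=\log(U+\tau)$. By (2.1), $U(p)\le\tau$, so $a(p)\le\log2\tau$, while $a\ge\log\tau$ everywhere. Lemma 4.3 gives $\partial_na\ge0$ and $\Delta_\mu a\le C/\tau-\|\nabla a\|^2$. Hence (4.5) implies
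$$\int_0^\tau E_t[\|\nabla a\|^2]\,dt\le C.$$
Denote the two functions by $a_p,a_q$, and choose $t\in[\tau/2,\tau]$ with $E_t[\|\nabla a_p\|+\|\nabla a_q\|]\le C\tau^{-1/2}$. Since $U_p-U_q=\ell+\text{const}$,
$$\|\nabla\ell\|\le(U_p+U_q+\tau)\big(\|\nabla a_p\|+\|\nabla a_q\|\big).$$
The first factor has mean at most $C\tau$. Take logarithms and apply Jensen's inequality to each factor.

(4) By (4.6), some $t_*\in[\tau_0/2,\tau_0]$ satisfies $E_{t_*}[\Theta]\le C$. Since $\|\nabla\ell\|^2\ge|\zeta|^2/\Theta$, Jensen's inequality gives $k(t_*)\ge\log|\zeta|-C$. Moreover,
$$\int|D_x\rho_{t_*}|\,d\mu\le E_{t_*}\big[\Theta^{1/2}\|Z\|\big]\le\big(E_{t_*}[\Theta]\,I(t_*)\big)^{1/2}\le C .$$
The Euclidean Sobolev inequality on the convex set $X$ bounds $\rho_{t_*}$ in $L^{1+1/d}$. Thus $E_{t_*}[\log\rho_{t_*}]\le C$. Since $w\le\Lambda$ and $\theta\le1$,
$$\mathcal S(t_*)+b\theta m(t_*)=-E_{t_*}[\log\rho_{t_*}]-E_{t_*}[\log Q]-b(1-\theta)m(t_*)\ge-C.\qquad∎$$

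### 4.4. Proof of Theorem 3.1

*Proof of Proposition 4.1.* Let $p\ne q$ in $\overline X$, and suppose that $\tau\le s\le\tau_0/2$. Take $t$ and $t_*$ from Lemma 4.6. Apply Theorem 4.5 with parameter $\theta$ on $[s,t_*]$, and with parameter $0$ on $[t,s]$:
$$\begin{aligned}2z\log|\zeta|&\le J_\theta(s)+C=J_0(s)+b\theta m(s)-\tfrac b4\theta^2\log s+C\\&\le J_0(t)+b\theta m(s)-\tfrac b4\theta^2\log s+C .\end{aligned}$$
Insert Lemma 4.6(1)–(3), and note that $\bar w_p(t)\ge\bar w_p(\tau)/2$. The powers involving $d$ cancel, leaving
$$|\zeta|^{2z}\le C\,\tau^{z-z^2/2}\;\bar w_p(\tau)^{-b/2}\;\bar w_p(s)^{b\theta}\;s^{-b\theta^2/4}.\tag{4.12}$$

**The case $0<b\le2$.** Take $\theta=\frac2{2+b}$ and $z=\frac b{2+b}$. Then
$$z=1-\theta,\qquad b\theta=2z,\qquad2z-\tfrac b2=\tfrac z2(2-b)\ge0 .$$
Let $M$ be the supremum of $|\zeta|/\tau^{\theta/2}$ over all pairs $p\ne q$. It is finite because $T$ is a smooth diffeomorphism of compact sets and $\theta\le1$. We may assume $M\ge1$. Pairs with $\tau>\tau_0/2$ contribute at most $C$.

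For any other pair, let $s$ be the largest number in $[\tau,\tau_0/2]$ with $\bar w_p(s)\le2\bar w_p(\tau)$. We claim that
$$\bar w_p(s)\le CMs^{\theta/2}.\tag{4.13}$$
This is clear if $s=\tau_0/2$. Otherwise $\bar w_p(s)=2\bar w_p(\tau)\ge2w(T(p))$. The Lipschitz bound on $w$ gives $\bar w_p(s)\le w(T(p))+\Lambda Ms^{\theta/2}$, and (4.13) follows.

Now (4.12), (4.13) and $s\ge\tau$ give
$$\begin{aligned}|\zeta|^{2z}&\le C\tau^{z-z^2/2}\big(Ms^{\theta/2}\big)^{2z-b/2}s^{-z\theta/2}\\&=CM^{2z-b/2}\,\tau^{z-z^2/2}s^{-z^2/2}\le CM^{2z-b/2}\,\tau^{z\theta}.\end{aligned}$$
Taking the supremum yields $M^{2z}\le CM^{2z-b/2}$. Thus $M\le C$, which is the first inequality in (4.1).

For the second, put $s=\tau$ in (4.12) to get $|\zeta|^{2z}\le C\tau^{z/2}\bar w_p(\tau)^{z(2-b)/2}$, and raise this to the power $2/z$. If $\tau>\tau_0/2$, the inequality holds because $\bar w_p(\tau_0/2)\ge c$. Indeed, $\bar w_p$ is concave, $V_p\le C$, and $\max w\ge c$ since $\nu$ has mass one.

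**The case $2<b<8$.** Take $s=\tau$, $\theta=\frac12$ and $z=\sqrt{b/8}$ in (4.12). The factors $\bar w_p$ cancel, and $|\zeta|^{2z}\le C\tau^{z-z^2}$. For $\tau>\tau_0/2$ this bound is trivial. ∎

We now return to general data.

*Proof of Theorem 3.1.* By (2.1), $\tau\le|q-p|\,|\zeta|$. Substitute this in Proposition 4.1. For $b\le2$ we get $|\zeta|^{1+b}\le C|q-p|$. For $2<b<8$ we get $|\zeta|^{1+z}\le C|q-p|^{1-z}$ with $z=\sqrt{b/8}$. Both bounds extend to $\overline X$ by continuity. ∎

### 4.5. Proof of Theorem 3.2

We use three classical interior results [1, 8]. Let $\psi$ be a convex Alexandrov solution of $\det D^2\psi=G$, vanishing on the boundary of a convex set $\Omega$ with controlled inner and outer radii.

- Alexandrov's estimate: $|\psi|^d\le C\operatorname{dist}(\cdot,\partial\Omega)\int_\Omega G$.
- If $G$ lies between positive constants, then $\psi$ satisfies interior $C^{1,\alpha}$ bounds for some $\alpha>0$.
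- If in addition $G\in C^\alpha$, then $\psi$ satisfies interior $C^{2,\alpha}$ bounds.

**The gradient bound.** Fix $p\in X$ and set
$$\delta=\delta_Y(T(p)),\qquad\tau=\min_{\partial Y}V_p>0,\qquad\Sigma=\{y\in Y:V_p<\tau\},\qquad r=\sup_\Sigma|y-T(p)|.$$
The closure of $\Sigma$ meets $\partial Y$, so $r\ge\delta$. By John's lemma there are coordinates $y=y_0+P\tilde y$ in which $\Sigma$ becomes a set $\Omega$ with $B_1\subset\Omega\subset B_d$. In particular $|P|\le r$.

The function $\psi=V_p/\tau-1$ vanishes on $\partial\Omega$ and has minimum $-1$. It solves
$$\det D^2\psi=\kappa_0\,\frac{Q(y)}{f(x)}\,\tilde w^{\,b},\qquad\tilde w=\frac{\delta_Y}{\bar w_p(\tau)},$$
for a constant $\kappa_0>0$. The function $\tilde w$ is concave with supremum $1$, so $\tilde w\ge c\operatorname{dist}(\cdot,\partial\Omega)$. Alexandrov's estimate gives $\kappa_0\ge c$, and comparison with a quadratic on $B_{1/2}$ gives $\kappa_0\le C$.

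By Alexandrov's estimate again, $\Omega'=\{\psi<-\frac14\}$ has distance at least $c$ from $\partial\Omega$. Hence $\tilde w\ge c$ on $\Omega'$, and $\tilde w$ is $C$-Lipschitz there. In particular,
$$\bar w_p(\tau)\le C\delta.\tag{4.14}$$

The set $\Omega'$ contains a translate of $\frac34\Omega$. The interior $C^{1,\alpha}$ estimate on $\Omega'$ therefore bounds $D\psi$ in $C^\alpha(\Omega'')$, where $\Omega''=\{\psi<-\frac12\}$. We have $x-p=\tau P^{-\top}D\psi$, and $D\psi(\Omega)$ contains a ball of radius $c$ about $0$. As $X$ is bounded, $|\tau P^{-\top}|\le C$. Thus $f(x)$, $Q(y)$ and $\tilde w$ are all bounded in $C^\alpha(\Omega'')$.

The interior $C^{2,\alpha}$ estimate on $\Omega''$ and the equation now give $c\,\mathrm{Id}\le D^2\psi\le C\,\mathrm{Id}$ at the minimum point. So $T$ is $C^1$ near $p$, and $|DT(p)|\le Cr^2/\tau$. By (4.1) and (4.14), $r^4\le C\tau\delta^{2-b}$. Therefore
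$$|DT(p)|\le C\delta^{2-b}r^{-2}\le C\delta^{-b}.$$
Since $\nu(\delta_Y<s)\le Cs^{1+b}$, the second bound in (3.1) follows. It implies $T\in W^{1,p}(X)$ for every exponent $p<1+1/b$.

**Optimality.** For small $\varepsilon$, the layer $A_\varepsilon=\{\varepsilon/2<\delta_X\le\varepsilon\}$ has $\mu(A_\varepsilon)\ge c\varepsilon$. We also have $\mu(\delta_Y\circ T<s)\le Cs^{1+b}$. Hence
$$\delta_Y(T(x))\ge c\,\varepsilon^{1/(1+b)}\quad\text{on a subset of }A_\varepsilon\text{ of measure at least }c\varepsilon.\tag{4.15}$$
The homeomorphism $T$ maps $\partial X$ onto $\partial Y$. Thus (4.15) excludes $T\in C^\gamma(\overline X)$ for $\gamma>1/(1+b)$.

Suppose that $T\in W^{1,1+1/b}(X)$. Then $\delta_Y\circ T\in W_0^{1,1+1/b}(X)$, and Hardy's inequality gives
$$\int_X\Big(\frac{\delta_Y\circ T}{\delta_X}\Big)^{1+1/b}dx<\infty .$$
By (4.15), every small dyadic layer contributes at least $c$ to this integral, a contradiction. Together with Theorem 3.1, this completes the proof. ∎

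### 4.6. Proof of Corollary 3.4

Yang [18, Theorem 2.1] proves the following. If $1/p-1/2<1/d$ and $W,L$ are sufficiently large, then ReLU networks of width $W$ and depth $L$ approximate every $a\in W^{1,p}([0,1]^d)$ in $L^2$ to within $C\|a\|_{W^{1,p}}(WL)^{-2/d}$.

Choose such a $p<2$. Extend each component of $T$ from the Lipschitz domain $X$ to a cube, and apply this result. This produces $S_{W,L}$.

The rest is the decomposition of [12]. By the triangle inequality,
$$W_2\big((\hat T_N)_\#\mu,\nu\big)\le L_{\mathcal H}W_2(\mu,\hat\mu_N)+\varepsilon_{\mathrm{opt},N}+W_2\big((S_{W,L})_\#\hat\mu_N,\hat\nu_N\big)+W_2(\hat\nu_N,\nu).$$
The third term is at most
$$\|S_{W,L}-T\|_{L^2(\hat\mu_N)}+W_2(T_\#\hat\mu_N,\nu)+W_2(\nu,\hat\nu_N).$$
Take expectations. The measure $T_\#\hat\mu_N$ has the same law as $\hat\nu_N$, and Jensen's inequality bounds the mean of the empirical norm by $\|S_{W,L}-T\|_{L^2(\mu)}$. ∎

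## 5. A Model Problem

The exponents can be checked on the two-dimensional example of [12].

**Example 5.1.** Let $\mu$ be uniform on the unit disc, and let $\nu$ be the normalized solution of $-\Delta u=1$ with zero boundary values. Then $g(y)=\frac2\pi(1-|y|^2)$. Radial mass balance gives $1-|T(x)|^2=\sqrt{1-|x|^2}$, so
$$T(x)=\frac{x}{\big(1+\sqrt{1-|x|^2}\,\big)^{1/2}} .$$
Near the boundary, $|DT|$, $\delta_X^{-1/2}$ and $1/\delta_Y(T)$ are comparable. The map is exactly $\frac12$-Hölder, and its derivative lies in weak $L^2$ but not in $L^2$. By Corollary 3.3, the Hölder and Sobolev exponents are unchanged when the disc is replaced by a ball in any dimension and the source by a cube or any other convex body.

## 6. Conclusion

We determined the exact Hölder and Sobolev classes of the optimal map between arbitrary convex domains when the target density vanishes to order $0<b\le2$ at the boundary. For the elliptic and parabolic problems of [12] with zero boundary values, the Hölder exponent is $1/2$, independently of the dimension, the operator and the domains. The approximation term in the excess risk then has the rate of a Lipschitz map.

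For $b>2$ the sharp exponent remains open. The optimality argument in Section 4.5 still gives the upper bound $1/(1+b)$, while Theorem 3.1 gives a smaller dimension-free exponent for $b<8$. We have also not tracked how the constants depend on the dimension.
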